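# A Fractional Model Method for Random Sparse Polynomial Equations with a Common Newton Polytope: Polynomial Average Cost

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a fractional model method for $n$ sparse polynomial equations in $n$ complex unknowns. Suppose that the equations have the same $n$-dimensional Newton polytope and independent coefficients with finite second moments, and that the coefficients at the vertices have bounded densities with at least quadratic decay. We prove that a randomized algorithm finds an approximate zero at an expected cost polynomial in the number $N$ of monomials and in these moment and density bounds. Cost is counted in the real number model with elementary functions. For standard Gaussian coefficients on a common support, the expected number of iterations is $O(N^3)$. The bounds depend neither on the degrees nor on the number of zeros. This answers the sparse form of Smale's 17th problem for such systems and gives a smoothed analysis. The result extends to a fixed number of different $n$-dimensional Newton polytopes that are comparable within a polynomial factor.

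**Key words:** *nonlinear equations, fractional model, sparse polynomial systems, trust region, average complexity*

**Mathematics Subject Classification:** *65H10, 65H20, 68Q25*

## 1 Introduction

We consider the system

$$F_c(z)=(f_1(z),\dots,f_n(z))^T=0,\qquad f_i(z)=\sum_{\alpha\in A_i}c_{i\alpha}w_{i\alpha}e^{\alpha^Tz},\tag{1.1}$$

on $\mathbb T=\mathbb C^n/2\pi\mathrm i\mathbb Z^n$. The supports $A_i\subset\mathbb Z^n$ are finite, the weights $w_{i\alpha}$ are positive, and the coefficients $c_{i\alpha}$ are complex. In the variables $e^{z_1},\dots,e^{z_n}$ this is a sparse polynomial system. Its size is $N=\sum_i|A_i|$, and its Newton polytopes are $P_i=\operatorname{conv}A_i$. Neither the degrees nor the number of zeros can be bounded in terms of $N$.

Newton's method replaces $F$ by a linear model. Following the conic models of optimization [7], Zeng and Ni [20] proposed a trust region method based on the fractional model

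$$F(z)+\frac{F'(z)d}{1-a^Td},\tag{1.2}$$

where $a$ is called the level vector. They studied convergence to stationary points of $\|F\|^2$ and the local rate, and their tests suggested an advantage over Newton's model. It is natural to ask whether a suitable level vector leads to an actual zero at a provably small cost.

For polynomial systems, the standard form of this question is Smale's 17th problem [19], which asks for an approximate zero in polynomial average time. For dense systems with unitarily invariant Gaussian coefficients, it was solved by Beltrán and Pardo [2], Bürgisser and Cucker [4] and Lairez [13]. Lairez [14] later obtained a quasilinear bound, and [5] treats structured systems whose distribution is still unitarily invariant. Systems with prescribed sparse supports do not have this invariance.

For sparse systems, Malajovich and Rojas [17] studied condition numbers, and Malajovich [15, 16] developed continuation on toric varieties. The paper [16] poses sparse versions of Smale's problem. Its algorithm follows all the zeros, and its cost involves the mixed area and the facet gap of the supports, which are not bounded in terms of $N$. Real binomial systems are treated in [18]. To our knowledge, no average bound polynomial in $N$ was known for an arbitrary support, even when all equations share it.

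The objective of this paper is to prove such a bound. Assume that the polytopes are $n$-dimensional, and let $\kappa\ge1$ be a given number such that each $P_j$ lies in a translate of $\kappa P_i$, for all $i,j$. Let $r$ be the number of different weighted supports. Under the moment and density conditions of Assumption 3.1, with density bound $\phi$, our method takes

$$O\big(\kappa\phi N^2(N+\mathbb E\|c\|^2)\big)$$

iterations on average. For fixed $r$, its total cost, including the construction of the starting point, is polynomial in the same quantities and in a doubly logarithmic measure of the spread of the weights (Theorem 3.9). With a common Newton polytope and equal weights, we may take $r=\kappa=1$. The coefficients need not be Gaussian, and only those at the vertices need be random. We do not obtain a polynomial total cost when $r$ is unbounded or $\kappa$ is superpolynomial.

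Several ingredients are known. With our level vector, the fractional step is essentially the toric Newton step of [15]. Continuation from a random zero of a random system is due to [2], and we count steps by an integral of a squared condition number as in [4]. The moment map describes the distribution of zeros as in [17].

The main new ingredient is the norm that defines the trust region. It has logarithmic weights, like the metrics of Carlson and Griffiths [6]. We show that in this norm the model error is bounded by an absolute constant times the squared step, while the area of each solution curve is at most $\pi\kappa N$ times the generic number of zeros.

The method and its approximation property are presented in Section 2. Section 3 contains the convergence and complexity analysis, and Section 4 gives examples.

## 2 The Method Based on Fractional Model and its Property

Unmarked norms are Euclidean, and $C$ denotes absolute constants. Cost is counted in the real number model. Arithmetic operations, comparisons, square roots, $\exp$, $\log$, $\sin$, $\cos$ and uniform random numbers have unit cost.

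For each equation put

$$\varrho_i(z)=\Big(\sum_{\alpha\in A_i}w_{i\alpha}^2|e^{\alpha^Tz}|^2\Big)^{1/2},\qquad v_{i\alpha}=\frac{w_{i\alpha}e^{\alpha^Tz}}{\varrho_i},\qquad p_{i\alpha}=|v_{i\alpha}|^2,\qquad L_{i\alpha}=1-\log p_{i\alpha}.$$

Then $v_i=(v_{i\alpha})_\alpha$ is a unit column vector and $L_{i\alpha}\ge1$. The level vector of the $i$th equation is the mean exponent

$$a_i(z)=\sum_{\alpha\in A_i}p_{i\alpha}\,\alpha .$$

Let $B_i(z)$ be the matrix with rows $v_{i\alpha}(\alpha-a_i)^T$, so that $v_i^*B_i=0$. We regard $c_i=(c_{i\alpha})_\alpha$ as a row vector. Let $\hat F(c,z)$ be the vector with entries $c_iv_i$, and let $\hat J(c,z)$ be the matrix with rows $c_iB_i$. The fractional model of $f_i$ is

$$f_i+\frac{f_i'd}{1-a_i^Td}=\varrho_i\,\frac{(\hat F+\hat Jd)_i}{1-a_i^Td}.$$

We define the step by setting the numerators to zero:

$$T_c(z)=z-\hat J(c,z)^{-1}\hat F(c,z).\tag{2.1}$$

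When the weighted supports agree, all $a_i$ equal one vector $a$, and the step solves $(F'-Fa^T)d=-F$, as in [20].

The local norm and the condition number are

$$\|d\|_z^2=\sum_{i=1}^n\min_{s\in\mathbb C}\sum_{\alpha\in A_i}\frac{|\alpha^Td-s|^2}{L_{i\alpha}(z)^2},\qquad \nu(c,z)^2=\sum_{i=1}^n\|\hat J(c,z)^{-1}e_i\|_z^2.\tag{2.2}$$

Here $e_i$ is the $i$th coordinate vector. The first expression is a Hermitian norm because the polytopes are $n$-dimensional. The number $\nu$ is the Hilbert–Schmidt norm of $\hat J^{-1}$ as a map into this norm.

We call $z$ an *approximate zero* of $F_c$ if there is a nonsingular zero $\zeta$ such that

$$\|T_c^j(z)-\zeta\|_\zeta\le2^{1-2^j}\|z-\zeta\|_\zeta\qquad\text{for all }j\ge0 .$$

A *start pair* $(g,z_0)$ consists of a coefficient vector $g$ and a nonsingular zero $z_0$ of $F_g$. A random start pair is *standard* if $g$ has independent standard complex Gaussian entries and $z_0$ is uniform among the nonsingular zeros of $F_g$. The algorithm uses a sufficiently small absolute constant $\epsilon>0$.

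**Algorithm 2.1.**

**Step 0.** Set $b=1$.

**Step 1.** Draw a start pair $(g,z_0)$ by the procedure of Lemma 3.8. If it fails, go to Step 5. Put $h_t=(1-t)g+tc$, $M=(\|g\|^2+\|c\|^2)^{1/2}$, $t_0=0$ and $k=0$.

**Step 2.** Compute
$$\Delta_k=\frac{\epsilon}{M\nu(h_{t_k},z_k)},\qquad t_{k+1}=\min\{1,\,t_k+\Delta_k^2\}.$$

**Step 3.** Set $z_{k+1}=T_{h_{t_{k+1}}}(z_k)$.

**Step 4.** If $t_{k+1}=1$, return $z_{k+1}$. Otherwise increase $k$ by one, and go to Step 2 if $k<b$.

**Step 5.** Double $b$ and go to Step 1.

**Remark.** Lemma 3.2 shows that $z_{k+1}-z_k$ solves the trust region subproblem of minimizing $\|\hat F+\hat Jd\|$, evaluated at $(h_{t_{k+1}},z_k)$, subject to $\|d\|_{z_k}\le\Delta_k$. No acceptance test is needed. One iteration costs $O(n^2N)$ operations.

The next lemma is the approximation property of the model. Its constants depend on neither the supports nor the weights.

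**Lemma 2.1.** *We have $\|\hat J(c,z)h\|\le2\|c\|\|h\|_z$ for all $h\in\mathbb C^n$. If $\theta=\|d\|_z$ is below a suitable absolute constant, then there is a diagonal unitary matrix $U$, independent of $c$, such that*

$$(1-C\theta)\|h\|_z\le\|h\|_{z+d}\le(1+C\theta)\|h\|_z,\tag{2.3}$$

$$\|U\hat F(c,z+d)-\hat F(c,z)-\hat J(c,z)d\|\le C\|c\|\theta^2,\tag{2.4}$$

$$\|U\hat J(c,z+d)h-\hat J(c,z)h\|\le C\|c\|\theta\|h\|_z.\tag{2.5}$$

*Proof.* Fix one equation and drop its index. Since $p_\alpha L_\alpha^2=e^{1-L_\alpha}L_\alpha^2\le4$,

$$\|Bh\|^2=\min_s\sum_\alpha p_\alpha|\alpha^Th-s|^2\le4\|h\|_z^2 .$$

This proves the first assertion.

Put $\xi_\alpha(h)=(\alpha-a)^Th$. If $\|h\|_z\le1$, the minimizing $s$ in (2.2) satisfies $|\alpha^Th-s|=h_\alpha L_\alpha$ with $\sum h_\alpha^2\le1$. By the Cauchy–Schwarz inequality, $|a^Th-s|\le\sum p_\alpha L_\alpha h_\alpha\le2$. Hence

$$|\xi_\alpha(h)|\le h_\alpha L_\alpha+2.\tag{2.6}$$

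Consider the holomorphic map $u(d)=(v_\alpha e^{\xi_\alpha(d)})_\alpha$, for which $u(0)=v$ and $u'(0)=B$. Let $\theta\le1/4$. Applying (2.6) to $4d$ gives

$$e^{|\xi_\alpha(d)|}\le2(1+d_\alpha L_\alpha e^{L_\alpha/4}),\qquad\sum d_\alpha^2\le1 .$$

The quantity $|v_\alpha|L_\alpha^3e^{L_\alpha/4}$ is bounded by an absolute constant. For $\|h\|_z,\|\tilde h\|_z\le1$, expanding the product therefore gives

$$|v_\alpha e^{\xi_\alpha(d)}\xi_\alpha(h)\xi_\alpha(\tilde h)|\le C(|v_\alpha|+d_\alpha+h_\alpha+\tilde h_\alpha).$$

Thus $\|u''(d)[h,\tilde h]\|\le C$. It follows that

$$u(d)=v+Bd+O(\theta^2),\qquad u'(d)h=Bh+O(\theta\|h\|_z).$$

Since $v^*B=0$, we also have $\|u(d)\|=1+O(\theta^2)$.

With $\omega=e^{-\mathrm i\operatorname{Im}a^Td}$ and $u=u(d)$, the definitions give

$$\omega v(z+d)=\frac u{\|u\|},\qquad \omega B(z+d)=\Big(I-\frac{uu^*}{\|u\|^2}\Big)\frac{u'(d)}{\|u\|}.$$

Hence $\omega v(z+d)=v+Bd+O(\theta^2)$ and $\omega B(z+d)h=Bh+O(\theta\|h\|_z)$. Multiplying by the rows of $c$ proves (2.4) and (2.5). Finally,

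$$L_\alpha(z+d)-L_\alpha(z)=-2\operatorname{Re}\xi_\alpha(d)+2\log\|u\|=O(\theta L_\alpha(z)),$$

which proves (2.3). □

## 3 Convergence and Complexity Analysis

Let $A_i^\circ$ be the set of $\alpha\in A_i$ for which $w_{i\alpha}e^{\alpha^Tx}$ is the unique largest term at some $x\in\mathbb R^n$. It contains the vertices of $P_i$, and it equals the vertex set when the weights are equal. By continuity, at every point some largest term belongs to $A_i^\circ$.

**Assumption 3.1.** (1) Each $P_i$ is $n$-dimensional, and each $P_j$ lies in a translate of $\kappa P_i$.

(2) The coefficients $c_{i\alpha}$ are independent, and $\mathbb E\|c\|^2<\infty$.

(3) There is $\phi\ge1$ such that each $c_{i\alpha}$ with $\alpha\in A_i^\circ$ has a density $q_{i\alpha}$ on $\mathbb C$ satisfying $(1+|\xi|^2)q_{i\alpha}(\xi)\le\phi$.

The other coefficients may be constants, including zero. A standard complex Gaussian variable satisfies (3) with $\phi=1$.

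Let $Z(c)$ be the set of nonsingular zeros of $F_c$. Let $\mathcal B>0$ be the coefficient of $t_1\cdots t_n$ in $\operatorname{vol}(\sum t_iP_i)$. Bernstein's theorem [3] states that $|Z(c)|\le\mathcal B$, with equality outside a proper algebraic set of coefficients. The number $\mathcal B$ is monotone, translation invariant and homogeneous of degree one in each polytope.

We first analyze a single path. Lemma 2.1 implies that $2\|c\|\nu(c,z)\ge1$.

**Lemma 3.1.** *There is an absolute $\eta>0$ with the following properties. Let $\|c\|,\|c'\|\le M$, $\nu=\nu(c,z)<\infty$, $M\nu\|z'-z\|_z\le\eta$ and $\nu\|c'-c\|\le\eta$.*

*(a) The norms at $z$ and $z'$ agree within a factor $2$, and $\nu/2\le\nu(c',z')\le2\nu$.*

*(b) If $F_c(z)=0$, then $\|T_c(z')-z\|_z\le CM\nu\|z'-z\|_z^2$.*

*Proof.* Put $d=z'-z$, so that $\|d\|_z\le2\eta$. By Lemma 2.1, the matrix $E=U\hat J(c',z')-\hat J(c,z)$ satisfies $\|E\hat J(c,z)^{-1}\|\le C\eta$. Part (a) follows from (2.3) and

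$$(U\hat J(c',z'))^{-1}=\hat J(c,z)^{-1}\big(I+E\hat J(c,z)^{-1}\big)^{-1}.$$

For (b), write

$$T_c(z')-z=(U\hat J(c,z'))^{-1}\big(U\hat J(c,z')d-U\hat F(c,z')\big).$$

The last factor has norm at most $CM\|d\|_z^2$, by (2.4) and (2.5). □

**Lemma 3.2.** *For any start pair, the iterations in Steps 2–3 are well defined and satisfy $\|z_{k+1}-z_k\|_{z_k}\le\Delta_k$. Every returned point is an approximate zero of $F_c$. If $z_0$ continues to a path $\zeta_t\in Z(h_t)$, $0\le t\le1$, then the number of iterations needed to reach $t=1$ is at most*

$$1+\frac{16}{\epsilon^2}\int_0^1M^2\nu(h_t,\zeta_t)^2\,dt.\tag{3.1}$$

*Proof.* Let $\zeta_t$ be the local continuation of $z_0$, and put $\mu(t)=M\nu(h_t,\zeta_t)\ge1/2$. Differentiating $F_{h_t}(\zeta_t)=0$ gives

$$\dot\zeta_t=-\hat J(h_t,\zeta_t)^{-1}\hat F(c-g,\zeta_t),\qquad\|\dot\zeta_t\|_{\zeta_t}\le2\mu(t).$$

We prove by induction that the path exists up to $t_k$ and that

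$$\|z_k-\zeta_{t_k}\|_{\zeta_{t_k}}\le\epsilon^2/\mu(t_k).\tag{3.2}$$

This holds for $k=0$. Assume it for $k$, and write $\mu=\mu(t_k)$. Lemma 3.1(a) gives $\epsilon/(2\mu)\le\Delta_k\le2\epsilon/\mu$. Hence, for $t\in[t_k,t_{k+1}]$,

$$\nu(h_{t_k},\zeta_{t_k})\|h_t-h_{t_k}\|\le16\epsilon^2.$$

As long as $\|\zeta_t-\zeta_{t_k}\|_{\zeta_{t_k}}\le\eta/\mu$, Lemma 3.1(a) gives $\mu/2\le\mu(t)\le2\mu$ and $\|\dot\zeta_t\|_{\zeta_{t_k}}\le8\mu$. The displacement is then at most $32\epsilon^2/\mu$, which is less than $\eta/\mu$. So the path extends over the whole interval with these bounds. In particular,

$$\|z_k-\zeta_{t_{k+1}}\|_{\zeta_{t_{k+1}}}\le132\epsilon^2/\mu(t_{k+1}).$$

By Lemma 3.1(b), the next error is at most $C\epsilon^4/\mu(t_{k+1})$. This proves (3.2) for $k+1$. The same bounds show that the step has norm at most $C\epsilon^2/\mu\le\Delta_k$.

At $t=1$, (3.2) and repeated use of Lemma 3.1(b) show that the returned point is an approximate zero. Every iteration except the last has $t_{k+1}-t_k\ge\epsilon^2/(4\mu^2)$, so it contributes at least $\epsilon^2/16$ to $\int\mu(t)^2dt$. This proves (3.1). □

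The next lemma is deterministic. On a complex curve with local parametrization $z(\tau)$, the area element of the local norm is $\|z'(\tau)\|_z^2\,dA(\tau)$, where $dA$ is planar Lebesgue measure.

**Lemma 3.3.** *Fix $i$ and arbitrary coefficients for the other $n-1$ equations. Let $X\subset\mathbb T$ be the curve on which those equations vanish and have independent differentials. Then*

$$\int_X\|z'\|_z^2\,dA\le\pi\kappa N\mathcal B.\tag{3.3}$$

*Proof.* The set $X$ is a smooth algebraic curve, possibly empty or disconnected. For $n=1$ it is all of $\mathbb T$. It is obtained from a compact Riemann surface $\bar X$ by removing finitely many points.

For each $j$, the map $z\mapsto[v_j(z)]$ extends holomorphically from $\bar X$ to projective space. Let $\delta_j$ be the degree of the pullback of a hyperplane. A general hyperplane misses the images of the punctures and meets $X$ transversally. It therefore gives $\delta_j$ nonsingular zeros of a system in which the $i$th support is replaced by $A_j$. Bernstein's theorem and Assumption 3.1(1) give $\delta_j\le\kappa\mathcal B$. The Fubini–Study area of a projective curve is $\pi$ times its degree, so

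$$\int_X\|B_jz'\|^2\,dA=\pi\delta_j\le\pi\kappa\mathcal B.\tag{3.4}$$

Fix $\alpha\in A_j$ and write $L=L_{j\alpha}(z(\tau))$. Direct differentiation gives

$$\partial_\tau L=-(\alpha-a_j)^Tz',\qquad\partial_\tau\partial_{\bar\tau}L=\|B_jz'\|^2.$$

Consequently,

$$\partial_\tau\partial_{\bar\tau}\log L=\frac{\|B_jz'\|^2}{L}-\frac{|(\alpha-a_j)^Tz'|^2}{L^2}.\tag{3.5}$$

Near a puncture $\tau=0$, we have $L=-2m\log|\tau|+\psi(\tau)$ with an integer $m\ge0$ and a smooth function $\psi$. The flux of $\nabla\log L$ through $|\tau|=s$ is $O(1/|\log s|)$ if $m>0$, and $O(s)$ if $m=0$. In both cases it tends to zero with $s$. Integrating (3.5) and using Green's formula, we obtain

$$\int_X\frac{|(\alpha-a_j)^Tz'|^2}{L^2}\,dA=\int_X\frac{\|B_jz'\|^2}{L}\,dA\le\pi\kappa\mathcal B.$$

Choose $s=a_j^Tz'$ in (2.2) and sum over the $N$ pairs $(j,\alpha)$. □

**Lemma 3.4.** *Let Assumption 3.1 hold, and let $g$ be standard Gaussian and independent of $c$. For every $t\in[0,1]$,*

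$$\mathbb E\Big[M^2\sum_{\zeta\in Z(h_t)}\nu(h_t,\zeta)^2\Big]\le4\pi\kappa\phi N^2\mathcal B\,(1+N+\mathbb E\|c\|^2).\tag{3.6}$$

*Proof.* Fix $i$, and let $X$ be the curve of Lemma 3.3 for the other rows of $h_t$. It contains $Z(h_t)$. Partition $\mathbb T$ into Borel sets $\mathbb T_\alpha$, $\alpha\in A_i^\circ$, with $p_{i\alpha}\ge1/|A_i|$ on $\mathbb T_\alpha$.

Fix $\alpha\in A_i^\circ$. If $t\ge1/2$, put $\xi=c_{i\alpha}$ and $s=t$. Otherwise put $\xi=g_{i\alpha}$ and $s=1-t$. Condition on all entries of $c$ and $g$ except $\xi$. The curve $X$ is then fixed, and the $i$th component of $F_{h_t}$ has the form

$$s\,w_{i\alpha}e^{\alpha^Tz}\big(\xi-\chi(z)\big)$$

with a fixed holomorphic function $\chi$.

At a zero $\zeta\in Z(h_t)\cap\mathbb T_\alpha$, all entries of $\hat Jz'$ except the $i$th vanish. The $i$th has modulus $s|v_{i\alpha}||\partial_\tau\chi|$, which is nonzero. Hence

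$$\|\hat J^{-1}e_i\|_\zeta^2\le4|A_i|\,\frac{\|z'\|_\zeta^2}{|\partial_\tau\chi|^2}.$$

Write $M^2=M_0^2+|\xi|^2\le(1+M_0^2)(1+|\xi|^2)$. We integrate against the density of $\xi$ and use the area formula for $\xi=\chi(z(\tau))$. Its real Jacobian is $|\partial_\tau\chi|^2$, which cancels the denominator. By Assumption 3.1(3),

$$\mathbb E_\xi\Big[M^2\sum_{\zeta\in Z(h_t)\cap\mathbb T_\alpha}\|\hat J^{-1}e_i\|_\zeta^2\Big]\le4|A_i|\,\phi\,(1+M_0^2)\int_{X\cap\mathbb T_\alpha}\|z'\|_z^2\,dA .$$

Take full expectations, use $M_0\le M$, and sum over $\alpha$. By Lemma 3.3 the result is at most $4\pi|A_i|\phi\kappa N\mathcal B(1+\mathbb EM^2)$. Summing over $i$ proves (3.6). □

**Theorem 3.5.** *Let Assumption 3.1 hold. Run Steps 2–3 until $t=1$ from a standard start pair independent of $c$. Almost surely the run ends at an approximate zero of $F_c$, and the expected number of iterations is at most*

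$$C\kappa\phi N^2(N+\mathbb E\|c\|^2).\tag{3.7}$$

*For almost every $c$, the associated zero is uniformly distributed on $Z(c)$.*

*Proof.* Let $\mathcal R=\{c:|Z(c)|=\mathcal B\}$. This set is constructible and invariant under multiplication by nonzero scalars. By the implicit function theorem and Bernstein's upper bound, it is open, and the nonsingular zeros form a $\mathcal B$-sheeted covering of it.

We first show that $c\in\mathcal R$ almost surely. Fix the part $c''$ of $c$ outside the sets $A_i^\circ$. These sets have convex hulls $P_i$, so Bernstein's theorem gives some $c'\in\mathcal R$ supported on them. For large $s$ we have $c'+c''/s\in\mathcal R$, and thus $sc'+c''\in\mathcal R$. So $\mathcal R$ has an interior point in the affine space with $c''$ fixed. By constructibility, its complement in that space lies in a proper algebraic subset. This subset has probability zero, because the remaining coefficients have a joint density.

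Fix $c\in\mathcal R$. The vectors $g$ for which some $h_t$ lies outside $\mathcal R$ are the values of $(h-tc)/(1-t)$ with $h\notin\mathcal R$ and $0\le t<1$. They form a set of real dimension at most $2N-1$. For almost every $g$, continuation therefore gives a bijection from $Z(g)$ to $Z(h_t)$ for every $t$. Thus $\zeta_t$ is uniform on $Z(h_t)$, given $c$ and $g$. The assertions follow from Lemmas 3.2 and 3.4. □

It remains to produce start pairs. Call two equations of the same *type* if they have the same support and weights. Number the equations so that the first $r$ represent the different types, and let $n_j$ be the number of equations of type $j$. Let $\gamma_{j,z}$ be the standard Gaussian law on the space of rows $g$ with $gv_j(z)=0$.

The following procedure is one *proposal*. Its third step is the sequential sampling rule for determinantal processes [11].

1. Draw $s_1,\dots,s_r$ independently and uniformly from $[0,1+\log(n\kappa)]$. Put $\lambda_j=e^{s_j}/\sum_le^{s_l}$ and $Q=\sum_j\lambda_jP_j$.
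2. Draw $y$ uniformly from $Q$ and solve $\sum_j\lambda_ja_j(x)=y$ for $x\in\mathbb R^n$. Let $z$ have real part $x$ and imaginary part uniform in $[0,2\pi]^n$. Put $\Omega=\sum_j\lambda_jB_j^*B_j$.
3. For $l=1,\dots,n$, construct a row $b_l$ as follows. Pick $u$ uniformly from an $\Omega$-orthonormal basis of the common kernel of $b_1,\dots,b_{l-1}$. Pick a type $j$ with probability $\lambda_j\|B_ju\|^2$. Draw $g^{(l)}$ from the law proportional to $|gB_ju|^2\gamma_{j,z}(dg)$, and put $b_l=g^{(l)}B_j$.
4. Accept if every type $j$ was picked $n_j$ times. Assign the rows $g^{(l)}$ to the equations of their types, in the order drawn, and return $(g,z)$.

In step 2, $\sum\lambda_ja_j$ is the gradient of $\Psi=\sum\lambda_j\log\varrho_j$, whose Hessian is $2\Omega\succ0$. This gradient is a diffeomorphism from $\mathbb R^n$ onto the interior of $Q$.

In step 3, the weighting changes only the coordinate of $g$ along the unit vector $B_ju/\|B_ju\|$. That coordinate has uniform phase, and its squared modulus is a sum of two independent standard exponential variables. Steps 1, 3 and 4 can therefore be done exactly in polynomial time.

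**Lemma 3.6.** *Conditioned on acceptance, a proposal is a standard start pair. The acceptance probability is at least*

$$p_0=e^{-1}\big(e\,n^{3/2}(1+\log(n\kappa))\big)^{-r}.$$

*Proof.* Put $\gamma_z=\bigotimes_{i=1}^n\gamma_{i,z}$. By the Kac–Rice formula [1], the law of a standard pair is

$$\frac1{\pi^n\mathcal B}\,|\det\hat J(g,z)|^2\,\gamma_z(dg)\,dz.\tag{3.8}$$

Fix $\lambda$. The point $z$ in step 2 has density $\det\Omega/(\pi^n\operatorname{vol}Q)$. With respect to the measure $\sum_j\lambda_j\delta_j\otimes\gamma_{j,z}$ on pairs of a type and a row, the $l$th draw has density

$$\frac1{n-l+1}\sum_u|b_lu|^2,$$

where $u$ runs over the chosen basis. The sum is the squared distance from $b_l$ to the span of the earlier rows, in the norm dual to $\Omega$. So the product of the $n$ densities is $|\det(b_1,\dots,b_n)|^2/(n!\det\Omega)$.

There are $n!/\prod n_j!$ accepted sequences of types. Hence the accepted part of the joint law is (3.8) multiplied by

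$$p(\lambda)=\frac{\mathcal B\prod_j\lambda_j^{n_j}}{V(\lambda)\prod_jn_j!},\qquad V(\lambda)=\operatorname{vol}\Big(\sum_j\lambda_jP_j\Big).$$

This proves the first assertion.

The function $p$ is homogeneous of degree zero and tends to zero at the boundary of the simplex. So it has a positive maximizer $\lambda^*$. Gurvits's inequality [10] states that

$$\mathcal B\ge\frac{n!}{n^n}\inf_{t_1,\dots,t_n>0}\frac{\operatorname{vol}(\sum_it_iP_i)}{t_1\cdots t_n}.$$

Grouping equal polytopes and using the arithmetic–geometric mean inequality, we get

$$p(\lambda^*)\ge\frac{n!}{n^n}\prod_j\frac{n_j^{n_j}}{n_j!}\ge(e\sqrt n)^{-r}.$$

At $\lambda^*$ we have $\lambda_j^*\partial_jV=n_jV$. Monotonicity of mixed volumes gives $\partial_lV\le\kappa\,\partial_jV$, so $\lambda_j^*/\lambda_l^*\le n\kappa$. Thus $\lambda^*$ is proportional to $(e^{s_j^*})_j$ for some $s^*\in[0,\log(n\kappa)]^r$. On $s^*+[0,1/n]^r$ we have $p\ge p(\lambda^*)/e$. This cube has probability $(n(1+\log(n\kappa)))^{-r}$, which proves the bound. □

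Step 2 will be carried out approximately. Put

$$\Lambda=2+\log N+\max_{i,\alpha,\beta}\log(w_{i\alpha}/w_{i\beta}).$$

We use two standard algorithms.

- The ellipsoid method minimizes an $O(1)$-Lipschitz convex function on a ball of radius $R\ge1$ to accuracy $\varepsilon$. Its cost is polynomial in the dimension and $\log(R/\varepsilon)$, counting subgradient evaluations [9].
- Let a convex body contain the ball of radius $\rho$ and lie in the unit ball, both centered at $0$. Given a weak membership oracle, it can be sampled within total variation distance $\delta$ of the uniform law at cost polynomial in $n$, $1/\rho$ and $1/\delta$ [8, 12].

**Lemma 3.7.** *For $0<\delta<1/2$, the point $x$ of step 2 can be sampled with total variation error at most $5\delta$, at cost polynomial in $N$, $\kappa$, $1/\delta$ and $\log\Lambda$.*

*Proof.* Translate each of the $r$ supports so that its elements sum to zero. Apply a real linear change to the exponents, and the dual change to $x$, so that $\sum_{j\le r}\sum_{\alpha\in A_j}\alpha\alpha^T=I$. Scale the weights of each type so that their minimum is one. These changes preserve the $p_{j\alpha}$.

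Now $\|\alpha\|\le1$. For a unit vector $u$, put $m_j=\max_{\alpha\in A_j}u^T\alpha$. Summing $(m_j-u^T\alpha)(u^T\alpha+1)\ge0$ over $j$ and $\alpha$ gives $\sum_j|A_j|m_j\ge1$. Hence $Q$ lies in the unit ball and contains the ball of radius

$$\rho=\min_j\lambda_j/N\ge1/(en^2\kappa N).$$

Weak membership in $Q$ is decided by the ellipsoid method, applied to the distance from a combination of the exponents. We can therefore sample $y$ with error $\delta$.

For the rest of the proof let $y$ be exactly uniform. The point $x$ minimizes $\Phi(x)=\Psi(x)-y^Tx$. With probability at least $1-\delta$ we have $y\in(1-\delta/n)Q$. Since $\Psi(x)\ge\max_{q\in Q}q^Tx$, this implies

$$\delta\rho\|x\|/n\le\Phi(x)\le\Phi(0)\le\Lambda .$$

Thus $\|x\|\le R:=n\Lambda/(\delta\rho)$.

The density of $x$ is $\det\nabla^2\Psi/\operatorname{vol}Q$. The event that $\|x\|\le R$ and $\det\nabla^2\Psi(x)<\delta(\rho/R)^n$ therefore has probability at most $\delta$. Also $\nabla^2\Psi\preceq2I$. Hence, with probability at least $1-2\delta$,

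$$\|x\|\le R,\qquad\nabla^2\Psi(x)\succeq\sigma I,\qquad\sigma:=\delta(\rho/2R)^n.$$

A shift of $x$ by $h$ changes each $p_{j\alpha}$ by a factor of at most $e^{4\|h\|}$. The same is then true of the quadratic form $\nabla^2\Psi$, which is a sum of variances. So for $\tau\le1$, every point $\tilde x$ with $\Phi(\tilde x)-\Phi(x)<e^{-4}\sigma\tau^2/2$ is within distance $\tau$ of $x$. We compute such a point by the ellipsoid method, with

$$s=\delta/(4n^{3/2}),\qquad\tau=\delta s/n.$$

We return $\tilde x+\xi$, where $\xi$ is independent and uniform in $[-s,s]^n$.

Given $y$ in the good event, the laws of $\tilde x+\xi$ and $x+\xi$ differ by at most $n\tau/(2s)\le\delta$. The logarithm of the density of $x$ is $4n$-Lipschitz, so the laws of $x+\xi$ and $x$ differ by at most $4n^{3/2}s=\delta$. The errors add up to at most $5\delta$. □

**Lemma 3.8.** *For fixed $r$, there is a procedure of cost polynomial in $N$, $\kappa$ and $\log\Lambda$ that returns a start pair or reports failure. Its output is within total variation distance $1/10$ of a standard start pair.*

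*Proof.* Make $m=\lceil4/p_0\rceil$ independent proposals, using Lemma 3.7 with $\delta=1/(100m)$, and return the first accepted pair. Replacing all proposals by exact ones changes the law by at most $1/20$. The probability that no exact proposal is accepted is at most $e^{-4}<1/20$. Lemma 3.6 gives the stated distance, and $m$ is polynomial in $n$ and $\kappa$ for fixed $r$. Whatever $x$ is produced, step 3 gives $F_g(z)=0$, and $\hat J(g,z)$ is nonsingular almost surely. □

**Theorem 3.9.** *Let Assumption 3.1 hold. Algorithm 2.1 almost surely returns an approximate zero of $F_c$. The expected total number of iterations is*

$$O\big(\kappa\phi N^2(N+\mathbb E\|c\|^2)\big),$$

*with an absolute constant. For every fixed $r$, the expected total number of operations is bounded by a polynomial in $N$, $\kappa$, $\phi$, $\mathbb E\|c\|^2$ and $\log\Lambda$. The bounds have no other dependence on the exponents.*

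*Proof.* By Lemma 3.2, any returned point is an approximate zero. Given $c$, let $\bar k(c)\ge1$ be the expected number of iterations in an uninterrupted run from a standard start pair. Theorem 3.5 bounds $\mathbb E\bar k(c)$ by (3.7).

Condition on $c$. The start pairs are independent of $c$ and of each other. If $b\ge10\bar k(c)$, Markov's inequality and Lemma 3.8 show that the attempt with budget $b$ fails with probability at most $1/5$. Let $b_0<20\bar k(c)$ be the first such budget. The expected number of iterations is at most

$$b_0+b_0\sum_{j\ge0}(2/5)^j\le C\bar k(c),$$

and the expected number of attempts is at most $C(1+\log\bar k(c))$. Take the expectation over $c$, and use Lemma 3.8 for the cost of each start. □

**Remark.** The iteration bound holds for every $r$. The restriction on $r$ enters only through the start pairs, which do not depend on $c$.

## 4 Examples

We apply Theorem 3.9 to several classes of systems. The constants have not been optimized, and we report no numerical experiments.

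**Example 1 (a common Newton polytope).** Let the supports be arbitrary sets with the same $n$-dimensional convex hull $P$, and let the weights be one. Let the coefficients be independent, and either standard complex Gaussian or uniform in the unit disc. Replace each support by the union $A$, with zero coefficients at the added monomials. Every vertex of $P$ belongs to every original support, so Assumption 3.1 holds with $r=\kappa=\phi=1$ and $N=n|A|$. The method takes $O(N^3)$ iterations and polynomially many operations on average. The number of zeros is $n!\operatorname{vol}P$, which can be arbitrarily large for fixed $N$.

**Example 2 (arbitrary variances).** Let the equations have a common $n$-dimensional support and independent centered complex Gaussian coefficients. Let the variance of each monomial be any positive number that does not depend on the equation. Take the standard deviations as weights. The expected number of iterations is $O(N^3)$, uniformly in the variances. This includes the dense unitarily invariant systems of equal degrees.

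**Example 3 (smoothed analysis).** Take any system with coefficients of modulus at most one, and suppose that the union $A$ of its supports is $n$-dimensional. In every equation, add independent complex Gaussian noise of standard deviation $\sigma\le1$ to the coefficients at the vertices of $\operatorname{conv}A$. With $N=n|A|$, Assumption 3.1 holds with $r=\kappa=1$, $\phi=\sigma^{-2}$ and $\mathbb E\|c\|^2\le2N$. The perturbed system is solved in $O(N^3/\sigma^2)$ expected iterations, at a total expected cost polynomial in $N$ and $1/\sigma$.

**Example 4 (different polytopes).** Suppose that every equation is a polynomial of degree at most $D$ that contains the constant and all linear monomials. Then we may take $\kappa=D$. With the coefficient laws of Example 1, the expected number of iterations is $O(DN^3)$. For a fixed number of different Newton polytopes, we merge the supports having the same polytope, and the total expected cost is polynomial in $N$ and $D$.

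**Example 5 (the role of the level vector).** Let $f(z)=e^{Dz}(e^z-1)$ with an integer $D\ge1$. At a real point $z>0$, Newton's step has length

$$\frac{e^z-1}{D(e^z-1)+e^z}<\frac1D .$$

Newton's method therefore needs at least $Dz/2$ steps to halve the distance to the zero. The step (2.1) does not depend on $D$, because multiplication by a monomial shifts the exponents and the level vector equally.
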